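\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Id}{\operatorname{Id}}

\title[A short proof of the control of functional currents]{Functional currents: a short proof of the control of kernel norms under deformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the main result of Charon and Trouv\'e on \emph{functional currents}: a small deformation of the support and of the signal moves a functional shape, in kernel norm, by at most a constant times its volume times the size of the deformation.

The original proof rests on three estimates, for the flow, for its differential and for the exterior powers of that differential. We replace them by the single inequality $L\le(1+L)\|u\|_{\chi^1}$, where $u$ is the velocity field and $L$ is the length of the curve traced by one point together with one volume element. The same argument covers all functional currents of finite mass, with an explicit constant in which no dimension appears. We illustrate it on Gaussian kernels and on large deformations, for which it gives an optimal bound.
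\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}
Computational anatomy needs distances between shapes that do not depend on a choice of corresponding points. Currents equipped with the dual norm of a reproducing kernel Hilbert space (RKHS) provide such distances for curves and surfaces \cite{VG}. Charon and Trouv\'e \cite{CT} extended the construction to \emph{functional shapes}, which are submanifolds carrying a signal. They justified it by two control results. On a fixed support, the kernel distance is dominated by the $L^1$ distance between signals \cite[Proposition 3]{CT}. When support and signal are both moved by small flows, it is dominated by the volume of the support times the size of the velocity fields \cite[Proposition 4]{CT}. The second statement is their main result, and they assert that it extends to functional currents of finite mass.

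Their proof compares the shape with its final position. It must therefore know beforehand how far the flow, its differential and the exterior powers of the differential are from the identity. These three estimates are stated in their appendix, with references and indications of proof.

The aim of this paper is a complete proof that needs none of them. A functional form sees a deformation only through a point, a signal value and a volume element, so we follow these objects along the flow and measure the \emph{length} of their path. The length bounds the displacement, which is what we want to estimate. It also bounds the size of the volume element, which is the only unknown factor in the speed. Hence the length bounds itself, and one linear inequality finishes the proof.

Section \ref{sec:cur} recalls the setting and discusses earlier arguments, including what we borrow from them. Section \ref{sec:basic} contains two short lemmas. In section \ref{sec:control} we deduce both control results, as Propositions \ref{prop:signal} and \ref{prop:main}, and the extension to finite mass. Section \ref{sec:examples} gives two illustrations, on which the proof does not depend.

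\section{Functional currents and their deformations}
\label{sec:cur}

\subsection{A brief reminder of the setting}
The definitions are those of \cite{CT}. Let $E$ be a Euclidean space with orthonormal basis $e_1,\dots,e_n$, and let $M$ be a Riemannian manifold with geodesic distance $d_M$. The space $\Lambda^dE$ of $d$-vectors and its dual carry the induced Euclidean norms. A linear map $A$ of $E$ acts linearly on $\Lambda^dE$ by $A\cdot(h^1\wedge\dots\wedge h^d)=Ah^1\wedge\dots\wedge Ah^d$.

A \emph{functional current} is a continuous linear form $C$ on the space $\Omega_0^d(E,M)=C_0(E\times M,\Lambda^dE^*)$ with the uniform norm. Its dual norm is the \emph{mass} $\mathbf M(C)$. The simplest example is $\delta_{(x,m)}^\xi:\omega\mapsto\omega_{(x,m)}(\xi)$. A \emph{functional shape} $(X,f)$ consists of an oriented $d$-dimensional submanifold $X\subset E$ of finite volume and a measurable map $f:X\to M$. If $\sigma$ is the volume measure and $\tau$ the unit tangent $d$-vector of $X$, the associated functional current is
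\begin{equation}
\label{eq:shape}
C_{(X,f)}(\omega)=\int_X\omega_{(x,f(x))}(\tau(x))\,d\sigma(x).
\end{equation}
Diffeomorphisms $\phi$ of $E$ and $\psi$ of $M$ act on forms by
\[
((\phi,\psi)^*\omega)_{(x,m)}(\xi)=\omega_{(\phi(x),\psi(m))}(d_x\phi\cdot\xi).
\]
Suppose that the action of $d_x\phi$ on $\Lambda^dE$ is bounded uniformly in $x$, as Lemma \ref{lem:length} will show for our flows. Then $(\phi,\psi)^*$ preserves $\Omega_0^d(E,M)$, and one sets $((\phi,\psi)_*C)(\omega)=C((\phi,\psi)^*\omega)$. Moreover $\phi(X)$ has finite volume and, with the transported orientation, the change of variables formula reads
\begin{equation}
\label{eq:change}
C_{(\phi(X),\psi\circ f\circ\phi^{-1})}=(\phi,\psi)_*C_{(X,f)}.
\end{equation}

Let $K_g:E\times E\to\mathcal L(\Lambda^dE)$ and $K_f:M\times M\to\mathbb R$ be bounded continuous positive kernels that vanish at infinity in each variable. Denote by $W_g$, $W_f$ and $W$ the RKHS of $K_g$, $K_f$ and $K_g\otimes K_f$. Inner products of evaluation functionals are values of the kernel, so the definition of $W$ says that
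\begin{equation}
\label{eq:kernel}
\langle\delta_{(x,m)}^\xi,\delta_{(y,p)}^\eta\rangle_{W'}
=\langle\delta_x^\xi,\delta_y^\eta\rangle_{W_g'}\,\langle\delta_m,\delta_p\rangle_{W_f'}.
\end{equation}
Let $a_g$ and $b_g$ be positive upper bounds for, respectively, the uniform norms and the Lipschitz constants of the elements of the unit ball of $W_g$. Define $a_f$ and $b_f$ likewise for $W_f$. Since the kernels are bounded, we take $a_g$ and $a_f$ finite. If $W_g$ (resp.\ $W_f$) is continuously embedded in $C_0^1$, the mean value inequality lets us take $b_g$ (resp.\ $b_f$) finite too. We put
\[
\kappa=\max(a_ga_f,\ b_ga_f,\ a_gb_f).
\]

Finally, let $u(t,x)$ and $v(t,m)$, $t\in[0,1]$, be smooth vector fields on $E$ and $M$ that generate flows of diffeomorphisms $\phi_t$ and $\psi_t$ starting from the identity (see appendix \ref{app} for less regular fields). From now on $\phi=\phi_1$ and $\psi=\psi_1$. The fields are measured by
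\[
\|u\|_{\chi^1}=\int_0^1|u(t,\cdot)|_{1,\infty}\,dt,\qquad
\|v\|_{\chi^0}=\int_0^1\sup_m|v(t,m)|\,dt,
\]
where $|u(t,\cdot)|_{1,\infty}=\sup_x|u(t,x)|+\sum_i\sup_x|\partial_iu(t,x)|$.

\subsection{Earlier arguments and what they require}
There are two established ways to estimate the effect of a deformation. The first compares the two endpoints. In \cite{CT}, the shape is written in charts as a $W'$-valued integral of Dirac currents. The integrand is then controlled by a bound on $\phi-\Id$, a Gronwall bound on $d\phi-\Id$, and a multilinear perturbation bound for volume elements (Theorems 3 and 5 and Corollary 1 there). Later results for varifolds are of the same kind and start from closeness of the maps and of their first derivatives. Examples are the continuity result of Charlier, Charon and Trouv\'e \cite[Proposition 5]{CCT} and the stability bound of Hartman and Charon \cite[Theorem 5]{HC}, which uses a perturbation inequality for determinants.

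The second way is to integrate the Lie derivative formula $\frac{d}{dt}\phi_t^*\omega=\phi_t^*\mathcal L_u\omega$. For ordinary forms, Falach and Segev \cite[Lemma 5.3]{FS} bound $\mathcal L_u\omega$ by the Lipschitz norms of $u$ and $\omega$, with a constant depending on $n$ and $d$. This route differentiates the test form, and it still calls for a separate estimate of the growth of $\phi_t^*$.

We borrow from both. Lemma \ref{lem:kernel} is the tensor product argument of \cite[Section 4.2]{CT}, read on test forms; the product rule for norms behind it goes back to Aronszajn \cite{Ar}. Testing currents against bounded Lipschitz forms is the idea of Whitney's sharp norm \cite{Wh}. Equation \eqref{eq:motion} below is the classical transport equation of a $d$-vector, dual to the last term of \cite[formula (5.8)]{FS}, and absorbing a small term is a standard device. What we contribute is the use of one length in place of all the estimates on the flow.

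\section{Basic properties of test forms and trajectories}
\label{sec:basic}

\subsection{Test forms}
All we need to know about $W$ is that its elements are bounded and Lipschitz.

\begin{lem}
\label{lem:kernel}
If $\|\omega\|_W\le1$, then for all $x,y\in E$ and $m,p\in M$,
\begin{gather*}
|\omega_{(x,m)}|\le a_ga_f,\qquad
|\omega_{(y,m)}-\omega_{(x,m)}|\le b_ga_f\,|y-x|,\\
|\omega_{(x,p)}-\omega_{(x,m)}|\le a_gb_f\,d_M(m,p).
\end{gather*}
\end{lem}

\begin{proof}
Extend $\delta_x^\xi\otimes\delta_m=\delta_{(x,m)}^\xi$ bilinearly to finite linear combinations $\alpha$ and $\beta$ of evaluations. Expanding the square with \eqref{eq:kernel} gives $\|\alpha\otimes\beta\|_{W'}=\|\alpha\|_{W_g'}\|\beta\|_{W_f'}$. For $|\xi|=1$, the three right-hand sides therefore bound the norms of
\[
\delta_x^\xi\otimes\delta_m,\qquad(\delta_y^\xi-\delta_x^\xi)\otimes\delta_m,\qquad\delta_x^\xi\otimes(\delta_p-\delta_m).
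\]
Apply these functionals to $\omega$ and take the supremum over $\xi$.
\end{proof}

The kernel sections lie in $\Omega_0^d(E,M)$ and span a dense subspace of $W$. So the first inequality also shows that $W$ is continuously embedded in $\Omega_0^d(E,M)$, and every functional current restricts to an element of $W'$.

\subsection{The length of a trajectory}
Recall the contraction with $e_i$, which is the linear map
\[
\iota_i(h^1\wedge\dots\wedge h^d)=\sum_{k}(-1)^{k-1}\langle e_i,h^k\rangle\,h^1\wedge\dots\wedge\widehat{h^k}\wedge\dots\wedge h^d.
\]
Both $\iota_i$ and $e_i\wedge\cdot$ have norm at most $1$, since up to sign they only delete or relabel coordinates. As any unit vector belongs to an orthonormal basis, $|w\wedge\iota_i\eta|\le|w||\eta|$ for all $w\in E$ and $\eta\in\Lambda^dE$.

\begin{lem}
\label{lem:length}
If $\|u\|_{\chi^1}\le\frac12$, then for every $x\in E$ and every unit $\xi\in\Lambda^dE$,
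\[
|\phi(x)-x|+|d_x\phi\cdot\xi-\xi|\le2\|u\|_{\chi^1}.
\]
\end{lem}

\begin{proof}
Put $x_t=\phi_t(x)$ and $\xi_t=d_x\phi_t\cdot\xi$. The left-hand side is at most the length
\[
L=\int_0^1\big(|\dot x_t|+|\dot\xi_t|\big)\,dt,
\]
which is finite because the curve is $C^1$. Differentiating the flow equation in $x$ shows that a vector $h_t=d_x\phi_t(h)$ satisfies $\dot h_t=\sum_i\langle e_i,h_t\rangle\,\partial_iu(t,x_t)$. By the Leibniz rule when $\xi$ is simple, and by linearity in general,
\begin{equation}
\label{eq:motion}
\dot\xi_t=\sum_i\partial_iu(t,x_t)\wedge\iota_i\xi_t.
\end{equation}
Together with $\dot x_t=u(t,x_t)$, this gives
\begin{equation}
\label{eq:speed}
|\dot x_t|+|\dot\xi_t|\le\max(1,|\xi_t|)\,|u(t,\cdot)|_{1,\infty}.
\end{equation}
But $|\xi_t|\le1+L$. Integrating, we get $L\le(1+L)\|u\|_{\chi^1}\le\|u\|_{\chi^1}+L/2$, that is, $L\le2\|u\|_{\chi^1}$.
\end{proof}

\section{Control results for the kernel norm}
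\label{sec:control}

We start with a fixed support, for which no smoothness of $K_g$ is needed.

\begin{prop}[{\cite[Proposition 3]{CT}}]
\label{prop:signal}
Suppose that $W_f$ is continuously embedded in $C_0^1(M,\mathbb R)$. Any two functional shapes $(X,f_1)$ and $(X,f_2)$ satisfy
\[
\|C_{(X,f_1)}-C_{(X,f_2)}\|_{W'}\le a_gb_f\int_Xd_M(f_1(x),f_2(x))\,d\sigma(x).
\]
\end{prop}

\begin{proof}
Insert the third inequality of Lemma \ref{lem:kernel} in \eqref{eq:shape}.
\end{proof}

We come to the main result.

\begin{prop}[{\cite[Proposition 4]{CT}}]
\label{prop:main}
Suppose that $W_g$ and $W_f$ are continuously embedded in $C_0^1(E,\Lambda^dE^*)$ and $C_0^1(M,\mathbb R)$, and that $\|u\|_{\chi^1}\le\frac12$. Every functional shape $(X,f)$ satisfies
\[
\|C_{(X,f)}-C_{(\phi(X),\psi\circ f\circ\phi^{-1})}\|_{W'}
\le\kappa\,\Vol(X)\,\big(2\|u\|_{\chi^1}+\|v\|_{\chi^0}\big).
\]
\end{prop}

\begin{proof}
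Let $\|\omega\|_W\le1$ and $|\xi|=1$. Adding and subtracting $\omega_{(\phi(x),\psi(m))}(\xi)$, we get from Lemma \ref{lem:kernel}
\begin{multline*}
|\omega_{(\phi(x),\psi(m))}(d_x\phi\cdot\xi)-\omega_{(x,m)}(\xi)|\\
\le\kappa\,\big(|d_x\phi\cdot\xi-\xi|+|\phi(x)-x|+d_M(m,\psi(m))\big).
\end{multline*}
Lemma \ref{lem:length} bounds the sum of the first two terms. The third is at most the length of $t\mapsto\psi_t(m)$, hence at most $\|v\|_{\chi^0}$. Thus
\begin{equation}
\label{eq:uniform}
\|(\phi,\psi)^*\omega-\omega\|_\infty\le\kappa\,\big(2\|u\|_{\chi^1}+\|v\|_{\chi^0}\big).
\end{equation}
By \eqref{eq:change}, it remains to evaluate $C_{(X,f)}$ on $(\phi,\psi)^*\omega-\omega$, and \eqref{eq:shape} gives $\mathbf M(C_{(X,f)})\le\Vol(X)$.
\end{proof}

This is the statement of \cite{CT} with the constant $\gamma=2\kappa$, which depends only on the kernels. No smallness of $v$ is required, and the embeddings were used only to make $b_g$ and $b_f$ finite. Since the shape entered only in the last sentence of the proof, the extension to finite mass is immediate.

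\begin{cor}
\label{cor:mass}
Under the same hypotheses, every functional current $C$ satisfies
\[
\|(\phi,\psi)_*C-C\|_{W'}\le\kappa\,\mathbf M(C)\,\big(2\|u\|_{\chi^1}+\|v\|_{\chi^0}\big).
\]
\end{cor}

\begin{proof}
Evaluate $C$ on $(\phi,\psi)^*\omega-\omega$ and use \eqref{eq:uniform}.
\end{proof}

In \cite{CT} this extension is phrased for an element $C$ of $W'$ whose mass, defined as $\sup\{C(\omega):\omega\in W,\ \|\omega\|_\infty\le1\}$, is finite. As $(\phi,\psi)^*\omega$ need not belong to $W$, such a $C$ must be extended before it can be transported. The Hahn--Banach theorem extends it to a functional current of the same mass, uniquely if $W$ is dense in $\Omega_0^d(E,M)$. The corollary applies to every such extension.

\section{Using the estimate: two examples}
\label{sec:examples}

\subsection{Gaussian kernels}
Take $M=\mathbb R^k$ and
\[
K_g(x,y)=e^{-|x-y|^2/\lambda_g^2}\Id,\qquad K_f(m,p)=e^{-|m-p|^2/\lambda_f^2}.
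\]
For $|\xi|=1$ we have $\|\delta_x^\xi\|_{W_g'}=1$ and
\[
\|\delta_x^\xi-\delta_y^\xi\|_{W_g'}^2=2-2e^{-|x-y|^2/\lambda_g^2}\le2|x-y|^2/\lambda_g^2.
\]
The same computation applies to $K_f$. In every dimension we may therefore take
\[
\kappa=\max\big(1,\ \sqrt2/\lambda_g,\ \sqrt2/\lambda_f\big).
\]

\subsection{Large deformations}
Suppose only that $\|u\|_{\chi^1}<\infty$, and let $L(t)$ be the length of the curve of Lemma \ref{lem:length} up to time $t$. Since $|\xi_t|\le1+L(t)$, inequality \eqref{eq:speed} gives $\frac{d}{dt}\log(1+L(t))\le|u(t,\cdot)|_{1,\infty}$, as in the usual proof of Gronwall's lemma. So $L(1)\le e^{\|u\|_{\chi^1}}-1$, and the argument of section \ref{sec:control} yields
\begin{equation}
\label{eq:large}
\|(\phi,\psi)_*C-C\|_{W'}\le\kappa\,\mathbf M(C)\,\big(e^{\|u\|_{\chi^1}}-1+\|v\|_{\chi^0}\big).
\end{equation}

For $d\ge1$, the function $r\mapsto e^r-1$ in \eqref{eq:large} cannot be lowered at any $r>0$. To see this, take Gaussian kernels with $\lambda_g,\lambda_f\ge\sqrt2$, so that $\kappa=1$. For $\varepsilon>0$ put $s=r/(1+\varepsilon)$ and
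\[
u(t,x)=s\varepsilon\sin\big(\langle x,e_1\rangle/\varepsilon\big)\,e_1,\qquad v=0,\qquad C=\delta_{(0,0)}^{e_1\wedge\dots\wedge e_d}.
\]
Then $\|u\|_{\chi^1}=r$ and $\mathbf M(C)=\|C\|_{W'}=1$. The flow fixes the origin, where $d_0\phi=\operatorname{diag}(e^s,1,\dots,1)$. Hence $(\phi,\psi)_*C=e^sC$. The left-hand side of \eqref{eq:large} equals $e^s-1$, which tends to $e^r-1$ as $\varepsilon\to0$.

\section{Conclusion and outlook}
The control results of Charon and Trouv\'e follow from two facts: test forms are bounded and Lipschitz, and the length of a trajectory satisfies $L\le(1+L)\|u\|_{\chi^1}$. The Hilbert and tensor product structures serve only to establish the first. The proof therefore applies unchanged to any other normed space of test forms in $\Omega_0^d(E,M)$ whose unit ball is uniformly bounded and uniformly Lipschitz, including spaces built from kernels that couple geometry and signal.

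\appendix
\section{Velocity fields that are only integrable in time}
\label{app}
In diffeomorphic registration one often assumes only that $u\in L^1([0,1],C_0^1(E,E))$. The classical theorem that defines the flow in this setting is the following \cite[Chapter 8]{Yo}. There is a unique flow $\phi_t$, it consists of $C^1$ diffeomorphisms, and for every $x$ the maps $t\mapsto\phi_t(x)$ and $t\mapsto d_x\phi_t$ are absolutely continuous, with
\[
\partial_t\phi_t(x)=u(t,\phi_t(x)),\qquad\partial_t\,d_x\phi_t=d_{\phi_t(x)}u(t,\cdot)\circ d_x\phi_t
\]
for almost every $t$. The curve $(x_t,\xi_t)$ is then absolutely continuous. So $L$ is finite, \eqref{eq:motion} and \eqref{eq:speed} hold almost everywhere, and the proofs above are unchanged. Likewise, the trajectories of $v$ need only be absolutely continuous.

\begin{thebibliography}{9}

\bibitem{Ar} N.~Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.

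\bibitem{CCT} B.~Charlier, N.~Charon, and A.~Trouv\'e. The fshape framework for the variability analysis of functional shapes. arXiv:1404.6039, 2014.

\bibitem{CT} N.~Charon and A.~Trouv\'e. Functional currents: a new mathematical tool to model and analyse functional shapes. arXiv:1206.3564, 2012.

\bibitem{FS} L.~Falach and R.~Segev. On the role of sharp chains in the transport theorem. arXiv:1502.00168, 2015.

\bibitem{HC} E.~Hartman and N.~Charon. SVarM: linear support varifold machines for classification and regression on geometric data. arXiv:2506.01189, 2025.

\bibitem{VG} M.~Vaillant and J.~Glaun\`es. Surface matching via currents. In \emph{Information Processing in Medical Imaging}, pages 381--392. Springer, 2005.

\bibitem{Wh} H.~Whitney. \emph{Geometric Integration Theory}. Princeton University Press, 1957.

\bibitem{Yo} L.~Younes. \emph{Shapes and Diffeomorphisms}. Springer, 2010.

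\end{thebibliography}

\end{document}
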